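# Stability and optimal estimation of zigzag persistent homology via linear relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding a time-dependent function produces a zigzag persistence diagram, which can jump under arbitrarily small perturbations of the function. We prove that it is nevertheless stable at most thresholds. The measure of the thresholds at which two continuous functions have distant diagrams is bounded by the ordinary persistence of their individual frames. The bound needs only continuity in time, and involves neither a number of frames nor the size of a complex.

We use it to determine when zigzag diagrams can be recovered from noisy data, in squared bottleneck distance integrated over the threshold. For fields on the $d$-torus that are $\alpha$-Hölder in space and $\beta$-Hölder in time, uniformly consistent estimation is possible exactly when $\alpha>d$ or $\alpha=d\ge2$, whatever the value of $\beta>0$. For $\alpha>d$ the minimax risk is of order $(\log n/n)^{(1-d/\alpha)/(2+d/\alpha+1/\beta)}$. We also show that diagrams computed by linear interpolation converge as the frame rate grows, for every continuous signal on a finite complex and all but countably many thresholds.

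## 1 Introduction

Statistical inference with persistent homology rests on the stability theorem (Cohen-Steiner et al., 2007): an accurate estimate of a function gives an accurate estimate of its diagram. For evolving data, a common summary is instead the zigzag diagram (Carlsson and de Silva, 2010) of the sets $\{x:f(x,t)>\epsilon\}$ as $t$ varies. Ferrari et al. (2026) make this diagram differentiable by interpolating $f$ linearly between frames. They point out that zigzag persistence has no general stability theorem in terms of $f$, and they exhibit arbitrarily small perturbations that cut a long bar in two.

This raises a question that comes before optimization: does such a diagram estimate anything? Every additional frame offers new places to cut a bar, and for a rough signal the thresholds at which cuts occur can be dense. Morse theory in space-time does not help, since Sard's theorem on a domain of dimension $d+1$ requires $d+1$ derivatives.

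We answer the question as follows. Section 3.1 defines the zigzag diagram $D_\epsilon(f)$ of a continuous function $f$. Section 3.2 proves that, if $\|f-g\|_\infty\le\delta$, then

$$\lambda\{\epsilon>0:\ d_B(D_\epsilon(f),D_\epsilon(g))>\rho\}\ \le\ \frac{24}{\rho}\int_0^T\big(P_\delta(f_t)+P_\delta(g_t)\big)\,dt$$

(Theorem 3.3). Here $\lambda$ is Lebesgue measure, and $P_\delta(f_t)$ sums the lengths of the ordinary bars of the frame $f_t$, each truncated at $\delta$. The idea is that everything happening between two frames is summarized by a subspace of their homology, and that a subspace cannot change with the threshold much more often than the space containing it. Section 3.3 deduces the exact minimax rate for estimating zigzag diagrams, and the exact smoothness at which estimation becomes possible (Theorem 3.10). Section 3.4 treats interpolated diagrams and moving compact sets. Appendix A discusses earlier work, and Appendix C contains the proofs.

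## 2 Background

Fix a field, a degree $p$, and a time horizon $T>0$. We write $H$ for singular homology in degree $p$, and $X$ for a compact polyhedron.

### 2.1 Zigzag persistent homology

**Diagrams.** Let $\mathcal D$ be the set of multisets of points $(s,t)$, with $0\le s<t\le T$, that have finitely many points outside each neighbourhood of the diagonal. The bottleneck distance $d_B$ is the infimum of the largest $\ell^\infty$ displacement in a matching, where points may be matched to the diagonal. It is a complete metric on $\mathcal D$ (Blumberg et al., 2014), bounded by $T/2$. Diagonal points are always discarded.

**Zigzag modules.** A zigzag module is a finite sequence of vector spaces joined by linear maps in either direction. If the spaces are finite-dimensional, it is a direct sum of interval modules, and the multiset of intervals is unique.

**Interpolated diagrams.** Ferrari et al. (2026) assign values $v(\sigma)_i$ to the simplices of a finite complex at finitely many times. Faces receive values at least as large as those of their cofaces, and the first and last values are zero. A simplex is inserted or deleted when its linearly interpolated value crosses $\epsilon>0$. We call the resulting zigzag diagram, with crossing times as endpoints, the *interpolated diagram*. It does not depend on the order of simultaneous events (their Lemma C.5).

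### 2.2 Total persistence

Consider vector spaces $(M^\epsilon)_{\epsilon\in\mathbb R}$ with compatible maps $M^a\to M^b$ for $a\ge b$. We call $M$ *tame* if it vanishes outside a bounded interval, its maps have finite rank for $a>b$, and every element of $M^\epsilon$ comes from some $M^a$ with $a>\epsilon$. A tame module is a direct sum of countably many interval modules (Chazal, Crawley-Boevey and de Silva, 2016).

**Definition 2.1 (Truncated total persistence).** If the bars of a tame module $M$ have lengths $\ell_i$, set $P_\delta(M):=\sum_i\min(\ell_i,\delta)$ for $\delta>0$.

Checking one bar at a time gives

$$\int_{\mathbb R}\dim\ker(M^\epsilon\to M^{\epsilon-\delta})\,d\epsilon=\int_{\mathbb R}\dim\operatorname{coker}(M^\epsilon\to M^{\epsilon-\delta})\,d\epsilon=P_\delta(M).\tag{1}$$

For continuous $h:X\to\mathbb R$, put $M^\epsilon=H(\{h>\epsilon\})$ for $\epsilon>0$ and $M^\epsilon=0$ for $\epsilon\le0$. This module is tame: chains have compact support, and for $a>b$ a compact polyhedron lies between $\{h>a\}$ and $\{h>b\}$. We write $P_\delta(h):=P_\delta(M)$. By the ordinary stability theorem, $P_\delta(h)$ is lower semicontinuous in $h$.

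## 3 Theoretical contributions

### 3.1 Zigzag diagrams of continuous filtering functions

A *filtering function* is any continuous $f:X\times[0,T]\to\mathbb R$. Its *frames* are the functions $f_t=f(\cdot,t)$. For $\epsilon>0$ and an interval $I$, let $U_I=\{(x,t):t\in I,\ f(x,t)>\epsilon\}$, and write $U_t=U_{\{t\}}$. For $s<t$ define

$$V_t^\epsilon(f):=H(U_t),\qquad R^\epsilon_{s,t}(f):=\{(y,z)\in V_s^\epsilon(f)\oplus V_t^\epsilon(f):\ y\text{ and }z\text{ agree in }H(U_{[s,t]})\}.$$

For $\epsilon\le0$ all these spaces are set to zero.

**Definition 3.1 (Coarse module).** Let $F=\{t_1<\dots<t_m\}\subset[0,T]$, and let $\operatorname{mesh}(F)$ be the largest gap in $0,t_1,\dots,t_m,T$. The *coarse module* is the zigzag of projections

$$Z_F^\epsilon(f):\quad V^\epsilon_{t_1}\leftarrow R^\epsilon_{t_1,t_2}\to V^\epsilon_{t_2}\leftarrow\cdots\to V^\epsilon_{t_m}.$$

For a finite-dimensional module $Z$ of this shape, $\operatorname{dgm}Z\in\mathcal D$ records the first and last time $t_i$ met by each interval summand.

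If $a\ge b$ and $\{f>a\}\subseteq\{g>b\}$, inclusion induces a morphism $Z_F^a(f)\to Z_F^b(g)$. These morphisms compose.

Call $\epsilon>0$ *admissible* for $f$ if the set $\mathcal T_\epsilon=\{t:\dim V_t^\epsilon(f)<\infty\}$ is dense in $[0,T]$.

**Proposition 3.2.** If $\epsilon$ is admissible for $f$, there is a unique $D_\epsilon(f)\in\mathcal D$ such that

$$d_B\big(\operatorname{dgm}Z_F^\epsilon(f),D_\epsilon(f)\big)\le\operatorname{mesh}(F)\quad\text{for every finite }F\subset\mathcal T_\epsilon.\tag{2}$$

We call $D_\epsilon(f)$ the *zigzag diagram* of $f$ at threshold $\epsilon$. It extends the interpolated diagram (Proposition 3.11).

### 3.2 Stability

Set $\Pi_\delta(f):=\int_0^TP_\delta(f_t)\,dt$. If this is finite for one $\delta$, it tends to zero with $\delta$ by dominated convergence.

**Theorem 3.3 (Stability).** Let $f,g$ be filtering functions with $\|f-g\|_\infty\le\delta$, and suppose that $\Pi:=\Pi_\delta(f)+\Pi_\delta(g)$ is finite. Then almost every $\epsilon>0$ is admissible for both, and

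$$\lambda\{\epsilon>0:\ d_B(D_\epsilon(f),D_\epsilon(g))>\rho\}\le\frac{24\,\Pi}{\rho}\qquad\text{for every }\rho>0.\tag{3}$$

Consequently,

$$\int_0^\infty d_B(D_\epsilon(f),D_\epsilon(g))^2\,d\epsilon\le24\,T\,\Pi.\tag{4}$$

The left-hand sides depend on how features are paired across time, while $\Pi$ is computed one frame at a time. The proof identifies the thresholds that must be excluded.

**Definition 3.4 (Regular threshold).** A threshold $\epsilon>0$ is *$(F,\delta)$-regular* for $f$ if both morphisms $Z_F^{\epsilon+\delta}(f)\to Z_F^\epsilon(f)\to Z_F^{\epsilon-\delta}(f)$ are isomorphisms. By tameness of the frames, these modules are then finite-dimensional.

**Lemma 3.5.** The thresholds that are not $(F,\delta)$-regular for $f$ have measure at most $12\sum_{t\in F}P_\delta(f_t)$.

The excluded set depends on the behaviour of $f$ between the times of $F$, but this bound on its measure does not.

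**Proposition 3.6 (Rigidity).** Let $f,g$ be any filtering functions with $\|f-g\|_\infty\le\delta$.

1. If $\epsilon$ is $(F,\delta)$-regular for $f$, then $Z_F^\epsilon(f)$ is isomorphic to a direct summand of $Z_F^\epsilon(g)$.
2. If moreover $\dim V_t^\epsilon(g)=\dim V_t^\epsilon(f)$ for all $t\in F$, then $Z_F^\epsilon(f)\cong Z_F^\epsilon(g)$.
3. If $\epsilon$ is $(F,2\delta)$-regular for $f$, then $Z_F^\epsilon(f)\cong\operatorname{im}\big(Z_F^{\epsilon+\delta}(g)\to Z_F^{\epsilon-\delta}(g)\big)$.

Thus, at a regular threshold, no perturbation of size $\delta$ can cut or join the bars of the coarse module. It can only add bars, and (3) shows how to remove them.

**Example 3.7 (Sharpness).** Let $X$ be a point, $p=0$, $T=1$ and $\delta=2^{-k}$. List the points $a2^{-j}\in(0,1)$, with $a$ odd and $j\le k$, by increasing level $j$. Let $f$ equal $1$ except for a narrow notch at each of them, the $i$-th notch having minimum $i\delta$. Let $g=f-\delta$, so that $\Pi\le2\delta$.

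For $\epsilon\in((i-1)\delta,i\delta)$, the time interval is cut at the first $i-1$ notches for $f$, and at the first $i$ for $g$. If the $i$-th notch has level $j$, it halves a bar of length about $2^{1-j}$. For sufficiently narrow notches the distance therefore exceeds $\rho=2^{-j-1}$, and this happens on a set of measure $2^{j-1}\delta=\delta/(4\rho)$.

Hence (3) is sharp up to a constant, simultaneously at all these scales. Also $\int d_B\,d\epsilon\ge k\delta/4$, so the square in (4) cannot be removed.

There is also a qualitative version. Call $\epsilon>0$ a *homological regular value* of $h$ if $H(\{h>a\})\to H(\{h>b\})$ is an isomorphism for all $a\ge b$ near $\epsilon$.

**Theorem 3.8.** Let $Q\subset[0,T]$ be countable and dense. Let $\Omega$ be the set of common homological regular values of the frames $f_t$, $t\in Q$. Every $\epsilon\in\Omega$ is admissible, and all but countably many have both of the following properties.

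1. For each finite $F\subset Q$, the threshold $\epsilon$ is $(F,\delta)$-regular for all small $\delta$.
2. Suppose that $g_k\to f$ uniformly, that $\epsilon$ is admissible for each $g_k$, and that $\dim V_t^\epsilon(g_k)\to\dim V_t^\epsilon(f)$ for each $t\in Q$. Then $D_\epsilon(g_k)\to D_\epsilon(f)$.

Sard's theorem is therefore needed only within single frames.

### 3.3 Optimal estimation

Let $X$ be the torus $\mathbb R^d/\mathbb Z^d$, and let $T=1$ and $0\le p\le d-1$. The $C^\alpha$ norm bounds the derivatives up to order $m=\lceil\alpha\rceil-1$, together with the $(\alpha-m)$-Hölder seminorms of those of order $m$. For $\alpha,\beta,L>0$ define

$$\Sigma:=\{f:\ \|f(\cdot,t)\|_{C^\alpha}\le L\text{ and }\|f(x,\cdot)\|_{C^\beta}\le L\text{ for all }x,t\}.$$

Constants $c,C>0$ depend only on $d,p,\alpha,\beta,L$.

**Corollary 3.9.** If $\alpha>d$, then all $f,g\in\Sigma$ satisfy

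$$\int_0^\infty d_B(D_\epsilon(f),D_\epsilon(g))^2\,d\epsilon\le C\,\|f-g\|_\infty^{1-d/\alpha}.$$

The exponent is optimal for every $\beta$.

Suppose now that we observe $dY=f\,dx\,dt+n^{-1/2}dW$, where $W$ is Gaussian white noise. An estimator is a measurable map $(Y,\epsilon)\mapsto\widehat D_\epsilon\in\mathcal D$. Put

$$\mathcal R_n:=\inf_{\widehat D}\ \sup_{f\in\Sigma}\ \mathbb E_f\int_0^\infty d_B(\widehat D_\epsilon,D_\epsilon(f))^2\,d\epsilon,\qquad\delta_n:=\Big(\frac{\log n}{n}\Big)^{1/(2+d/\alpha+1/\beta)}.$$

In cases (1) and (2) below, every $f\in\Sigma$ has a diagram at almost every threshold. In case (3) we restrict the supremum to smooth $f$, so that the same holds.

**Theorem 3.10 (Minimax rate).** For every $\beta>0$ and all large $n$:

1. If $\alpha>d$, then $c\,\delta_n^{1-d/\alpha}\le\mathcal R_n\le C\,\delta_n^{1-d/\alpha}$.
2. If $\alpha=d\ge2$, then $\mathcal R_n\to0$, but $\mathcal R_n\ge c(\log n)^{-d}$.
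3. If $\alpha<d$ or $\alpha=d=1$, then $\mathcal R_n\ge c$.

For isotropic smoothness $\beta=\alpha>d$, the rate is $(\log n/n)^{(\alpha-d)/(2\alpha+d+1)}$. It is polynomial throughout the range $d<\alpha<d+1$, where Sard's theorem fails in space-time.

### 3.4 Applications

**Finite complexes.** Let $K$ be a finite complex. Let $v(\sigma):[0,T]\to\mathbb R$ be continuous functions with $v(\sigma)\ge v(\tau)$ for $\sigma\subset\tau$. This includes the upper-star and Vietoris–Rips extensions of Ferrari et al. (2026), applied to arbitrary continuous trajectories.

Let $f_v(\cdot,t)$ take the value $v(\sigma)(t)$ at the barycentre of $\sigma$, and be affine on each simplex of the barycentric subdivision. Write $D_\epsilon(v):=D_\epsilon(f_v)$.

**Proposition 3.11.** Every $\epsilon>0$ is admissible for $f_v$. If $v$ linearly interpolates values $v(\sigma)_i$ as in Section 2.1, and $\epsilon$ is none of these values, then $D_\epsilon(v)$ is the interpolated diagram.

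In this setting the perturbation may even be chosen after the threshold.

**Corollary 3.12.** Let $\kappa$ be the number of simplices of dimension $p$ or $p+1$, and let

$$m_v(\epsilon,\delta):=\sup\{d_B(D_\epsilon(v),D_\epsilon(w)):\ \|w-v\|_\infty\le\delta\}.$$

1. The set $\{\epsilon:m_v(\epsilon,\delta)>\rho\}$ has outer measure at most $28\kappa T\delta/\rho$.
2. For all but countably many $\epsilon$, we have $m_v(\epsilon,\delta)\to0$ as $\delta\to0$.
3. For almost every $\epsilon$ and every $\eta>0$, we have $m_v(\epsilon,\delta)=O(\delta\log^{1+\eta}(1/\delta))$.

In particular, let $v_N$ interpolate $N$ equally spaced samples of $v$. Then $D_\epsilon(v_N)\to D_\epsilon(v)$ for all but countably many $\epsilon$. If $v$ is $\beta$-Hölder with $\beta\le1$, the error is at most $N^{-\beta+o(1)}$ for almost every $\epsilon$. This covers Rips complexes of points in Brownian motion, whose edges can cross a threshold infinitely often.

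**Moving compact sets.** Let $S_t\subset\mathbb R^d$ be non-empty compact sets that vary continuously in Hausdorff distance. Their open $r$-offsets, for $r<r_0$, are the superlevel sets of $r_0-\operatorname{dist}(x,S_t)$ on a large cube. Write $Z_F(S,r)$ and $D(S,r)$ for the resulting coarse module and diagram.

**Corollary 3.13.** Let $d\le3$. For almost every $r>0$, the diagram $D(S,r)$ exists and can be recovered as follows. For every finite set $F$ of rational times, every sufficiently small $\delta$, and every continuous family $S'_t$ within Hausdorff distance $\delta$ of $S_t$,

$$d_B\Big(\operatorname{dgm}\operatorname{im}\big(Z_F(S',r-\delta)\to Z_F(S',r+\delta)\big),\ D(S,r)\Big)\le\operatorname{mesh}(F).$$

No condition on reach or speed is required.

## 4 Conclusions

At most thresholds, the sensitivity of a zigzag diagram is controlled by the ordinary persistence of single frames. This gives interpolated diagrams a continuous-time limit, and determines the smoothness and the amount of data needed to estimate zigzag diagrams of noisy fields. We have not determined the exact rate in the borderline case $\alpha=d\ge2$, and our estimator uses knowledge of $\alpha$, $\beta$ and $L$. Our results do not address the convergence of subgradient descent at a fixed threshold.

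## References

- S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.
- U. Bauer, M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *J. Comput. Geom.* 6, 2015.
- H. B. Bjerkevik. On the stability of interval decomposable persistence modules. *Discrete Comput. Geom.* 66, 2021.
- A. Blumberg, I. Gal, M. Mandell, M. Pancia. Robust statistics, hypothesis testing, and confidence intervals for persistent homology on metric measure spaces. *Found. Comput. Math.* 14, 2014.
- O. Bobrowski, S. Mukherjee, J. Taylor. Topological consistency via kernel estimation. *Bernoulli* 23, 2017.
- M. Botnan, M. Lesnick. Algebraic stability of zigzag persistence modules. *Algebr. Geom. Topol.* 18, 2018.
- P. Bubenik, G. Carlsson, P. Kim, Z. Luo. Statistical topology via Morse theory, persistence and nonparametric estimation. arXiv:0908.3668, 2009.
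- L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347, 2022.
- D. Burghelea, S. Haller. Topology of angle valued maps, bar codes and Jordan blocks. *J. Appl. Comput. Topol.* 1, 2017.
- G. Carlsson, V. de Silva. Zigzag persistence. *Found. Comput. Math.* 10, 2010.
- G. Carlsson, V. de Silva, S. Kališnik, D. Morozov. Parametrized homology via zigzag persistence. arXiv:1604.03596, 2016.
- G. Carlsson, V. de Silva, D. Morozov. Zigzag persistent homology and real-valued functions. *SoCG*, 2009.
- F. Chazal, W. Crawley-Boevey, V. de Silva. The observable structure of persistence modules. *Homology Homotopy Appl.* 18, 2016.
- F. Chazal, V. de Silva, M. Glisse, S. Oudot. *The Structure and Stability of Persistence Modules*. Springer, 2016.
- D. Cohen-Steiner, H. Edelsbrunner, J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37, 2007.
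- D. Cohen-Steiner, H. Edelsbrunner, J. Harer, Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.* 10, 2010.
- T. Dey, S. Samaga. Quasi zigzag persistence: a topological framework for analyzing time-varying data. arXiv:2502.16049, 2025.
- E. M. Ferrari, C. Bannwart, M. Biagetti. A differentiability framework for zigzag persistent homology via linear interpolation. arXiv:2609.39242, 2026.
- S. Ferry. When $\epsilon$-boundaries are manifolds. *Fund. Math.* 90, 1976.
- M. Flammer, K. Hüper. Spatiotemporal persistence landscapes. arXiv:2412.11925, 2024.
- J. Fu. Tubular neighborhoods in Euclidean spaces. *Duke Math. J.* 52, 1985.
- E. Grinberg. On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* 92, 1985.
- K. Grove. Critical point theory for distance functions. *Proc. Sympos. Pure Math.* 54, 1993.
- H. Hang, W. Mio. Correspondence modules and persistence sheaves. arXiv:2006.08557, 2020.
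- H. Henneuse. Persistence diagram estimation of multivariate piecewise Hölder-continuous signals. arXiv:2403.19396, 2024.
- W. Kim, F. Mémoli. Extracting persistent clusters in dynamic data via Möbius inversion. arXiv:1712.04064, 2017.
- W. Kim, F. Mémoli. Spatiotemporal persistent homology for dynamic metric spaces. *Discrete Comput. Geom.* 66, 2021.
- D. Perez. Euler and Betti curves are stable under Wasserstein deformations of distributions of stochastic processes. arXiv:2211.12384, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

## A Related work

**Stability of zigzag persistence.** Carlsson et al. (2009, 2016) prove stability when the map from a fixed space to the line is perturbed. Here that map is the time coordinate, and the space $\{f>\epsilon\}$ is what changes. Botnan and Lesnick (2018) and Bjerkevik (2021) assume an interleaving along the zigzag, and Kim and Mémoli (2017) obtain one from time-interleavings of dynamic graphs. The examples of Ferrari et al. (2026) show that uniform closeness of filtering functions gives no such interleaving.

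**Other invariants.** Kim and Mémoli (2021), Flammer and Hüper (2024) and Dey and Samaga (2025) obtain stability by passing to invariants defined over windows of times and scales. Theorem 3.3 concerns the original diagrams, compared at the same threshold.

**Linear relations and images.** Describing level sets by linear relations is due to Burghelea and Haller (2017) and Hang and Mio (2020). Proposition 3.2 is a version, for open sets, of the constructions of Hang and Mio and of Carlsson et al. (2016). The fact that bars of a submodule are controlled by those of the ambient module underlies Bauer and Lesnick (2015). Our step is to apply it to the relation between two frames, as a module in the threshold. Removing noise by taking an image, as in Proposition 3.6(3), follows Cohen-Steiner et al. (2007) and Bobrowski et al. (2017).

**Smoothness and statistics.** Bounds on total persistence go back to Cohen-Steiner et al. (2010). Lemma C.2 is essentially known: see Buhovsky et al. (2022) for integer orders, and Yomdin (1983) for the polynomial approximation method. Perez (2022) deduces $L^1$ stability of the Betti curve of a single function of smoothness above $d$, the static counterpart of Corollary 3.9. Bubenik et al. (2009) and Henneuse (2024) study estimation rates for ordinary diagrams. We know of no earlier minimax rates for zigzag diagrams. Our lower bound combines a finite version of Grinberg's (1985) counterexample to Sard's theorem with standard testing arguments (Tsybakov, 2009).

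## B Further background

We use the following published results.

- **(B1) Ordinary stability.** If $h,h'$ are continuous on $X$ and $\|h-h'\|_\infty<s/2$, then the bars of $h$ longer than $s$ inject into the bars of $h'$ (Chazal, de Silva, Glisse and Oudot, 2016).
- **(B2) Jackson's theorem.** If $\|h\|_{C^\alpha}\le L$ on the torus and $k\ge1$, some trigonometric polynomial of degree at most $k$ in each variable is uniformly within $Ck^{-\alpha}$ of $h$.
- **(B3) Sard's theorem.** For $d\ge2$, a function of $d$ variables whose derivatives of order $d-1$ are Lipschitz has a null set of critical values (Bates, 1993).
- **(B4) Distance functions.** For compact $S\subset\mathbb R^d$ with $d\le3$, the critical values of $\operatorname{dist}(\cdot,S)$ form a closed null subset of $(0,\infty)$ (Ferry, 1976; Fu, 1985). Across an interval free of critical values, inclusions of offsets are homotopy equivalences (Grove, 1993).

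## C Theoretical details

### C.1 Proofs of Section 3.1

**Lemma C.1 (Composition).** For $s<t<u$, we have $(y,z)\in R_{s,u}^\epsilon$ if and only if some $y'$ satisfies $(y,y')\in R^\epsilon_{s,t}$ and $(y',z)\in R^\epsilon_{t,u}$.

*Proof.* Sufficiency is immediate. For necessity, let $N$ consist of the points $(x,\tau)\in U_{[s,u]}$ such that $f>\epsilon$ on the whole segment from $(x,\tau)$ to $(x,t)$. It is open in $U_{[s,u]}$ and contains $U_t$.

The sets $U_{[s,t)}\cup N$ and $U_{(t,u]}\cup N$ form an open cover of $U_{[s,u]}$ with intersection $N$. Sliding along the segments deformation retracts these three sets onto $U_{[s,t]}$, $U_{[t,u]}$ and $U_t$ respectively. By Mayer–Vietoris, the sequence

$$H(U_t)\to H(U_{[s,t]})\oplus H(U_{[t,u]})\to H(U_{[s,u]})$$

is exact, which provides $y'$. ∎

*Proof of Proposition 3.2.* Let $F\subseteq F'\subset\mathcal T_\epsilon$ be finite, and decompose $Z^\epsilon_{F'}(f)$ into intervals. This splits the spaces $V_t$ and the relations between consecutive times of $F'$. Composition of relations commutes with direct sums, so Lemma C.1 gives a splitting of $Z_F^\epsilon(f)$.

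Consider the summand coming from an interval $I$, and consecutive times $s<t$ of $F$. If $I$ contains both, its relation is the graph of an isomorphism of lines. If it contains exactly one, its relation is zero or that line. If it contains neither, its relation is zero. Hence this summand is zero if $I$ misses $F$, and is otherwise an interval meeting exactly the times $I\cap F$.

Endpoints therefore move by at most $\operatorname{mesh}(F)$, and the intervals that disappear have length at most $\operatorname{mesh}(F)$. So

$$d_B(\operatorname{dgm}Z^\epsilon_F,\operatorname{dgm}Z^\epsilon_{F'})\le\operatorname{mesh}(F).$$

Choose $F_1\subset F_2\subset\cdots$ in $\mathcal T_\epsilon$ with mesh tending to zero. Their diagrams form a Cauchy sequence, and we let $D_\epsilon(f)$ be its limit. Comparing both $F$ and $F_k$ with $F\cup F_k$ and letting $k\to\infty$ gives (2), which also forces uniqueness. ∎

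**Measurability.** The number of intervals containing both $s$ and $t$ is

$$\dim R_{s,t}-\dim\big(R_{s,t}\cap(V_s\oplus0)\big)-\dim\big(R_{s,t}\cap(0\oplus V_t)\big).$$

Each term is the dimension of a tame module, as in the next proof, and so is Borel in $\epsilon$. These numbers determine the coarse diagrams. Hence $\epsilon\mapsto D_\epsilon(f)$ is measurable whenever one countable dense set lies in $\mathcal T_\epsilon$ for almost every $\epsilon$. This covers every integral in the paper.

### C.2 Proofs of Section 3.2

*Proof of Lemma 3.5.* As $\epsilon$ varies, $R_{s,t}$ is a submodule of $V_s\oplus V_t$, so its maps have finite rank. An element of $R_{s,t}^\epsilon$ is witnessed by two cycles and a chain. They have compact support in $\{f>\epsilon\}$, so they lie in $\{f>a\}$ for some $a>\epsilon$. Thus $R_{s,t}$ is tame.

The kernel of $R^\epsilon_{s,t}\to R^{\epsilon-\delta}_{s,t}$ lies in the corresponding kernel for $V_s\oplus V_t$. By (1),

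$$P_\delta(R_{s,t})\le P_\delta(f_s)+P_\delta(f_t).$$

Each frame is adjacent to at most two relations. The sum of $P_\delta$ over all the spaces of $Z_F$ is therefore at most $3\sum_{t\in F}P_\delta(f_t)$.

Now use both integrals in (1). The morphism $Z_F^\epsilon\to Z_F^{\epsilon-\delta}$ has a nonzero kernel or cokernel on a set of measure at most $6\sum_{t\in F}P_\delta(f_t)$. The thresholds that are not regular lie in the union of this set and one translate of it. ∎

*Proof of Proposition 3.6.* The inclusions $\{f>\epsilon+\delta\}\subseteq\{g>\epsilon\}\subseteq\{f>\epsilon-\delta\}$ give morphisms

$$Z_F^{\epsilon+\delta}(f)\to Z_F^\epsilon(g)\to Z_F^{\epsilon-\delta}(f)$$

whose composite is an isomorphism. Hence $Z_F^\epsilon(g)\cong Z_F^\epsilon(f)\oplus Z'$ for some $Z'$, which proves (1).

In case (2), $Z'$ vanishes at all frames. Each relation injects into the sum of its two frames, so $Z'=0$.

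For (3), consider

$$Z_F^{\epsilon+2\delta}(f)\to Z_F^{\epsilon+\delta}(g)\to Z_F^\epsilon(f)\to Z_F^{\epsilon-\delta}(g)\to Z_F^{\epsilon-2\delta}(f).$$

The first two arrows compose to an isomorphism, and so do the last two. The second arrow is therefore surjective and the third injective. ∎

*Proof of Theorem 3.3.* Choose a countable dense set of times at which $P_\delta(f_t)+P_\delta(g_t)$ is finite. Bars have bounded length, so at these times $\dim V_t^\epsilon(f)$ and $\dim V_t^\epsilon(g)$ are integrable in $\epsilon$. Almost every threshold is thus admissible.

We may assume $\rho\le T$. For $u\in[0,\rho/2)$, let $F_u=(u+\frac\rho2\mathbb Z)\cap[0,T]$, which has mesh at most $\rho/2$. The average over $u$ of $\sum_{t\in F_u}(P_\delta(f_t)+P_\delta(g_t))$ is $2\Pi/\rho$. Fix $F=F_u$ for which the sum is at most this average.

By Lemma 3.5, every $\epsilon$ outside a set of measure $24\Pi/\rho$ is $(F,\delta)$-regular for both functions. For such $\epsilon$, each of the finite-dimensional modules $Z_F^\epsilon(f)$ and $Z_F^\epsilon(g)$ is a summand of the other, by Proposition 3.6. They are therefore isomorphic, and (2) gives $d_B(D_\epsilon(f),D_\epsilon(g))\le\rho$. This proves (3). Finally,

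$$\int_0^\infty d_B^2\,d\epsilon=\int_0^{T/2}2\rho\,\lambda\{d_B>\rho\}\,d\rho\le24\,T\,\Pi.\qquad∎$$

*Proof of Theorem 3.8.* At a homological regular value, homology is finite-dimensional by tameness. This gives admissibility.

Fix $s<t$ in $Q$. Cover the common homological regular values of $f_s$ and $f_t$ by countably many open intervals on which all maps of $V_s$ and $V_t$ are isomorphisms. On each interval, $R_{s,t}^\epsilon$ is a nested family of subspaces of a fixed finite-dimensional space. It is thus locally constant outside a finite set. Removing these finite sets, over all intervals and all pairs $s<t$, proves (1).

For (2), fix a finite $F\subset Q$. By (1) and Proposition 3.6(2), we have $Z_F^\epsilon(g_k)\cong Z_F^\epsilon(f)$ for large $k$. The diagrams are then within $2\operatorname{mesh}(F)$, which can be made arbitrarily small. ∎

### C.3 Proofs of Section 3.3

**Lemma C.2.** If $\alpha>d$ and $\|h\|_{C^\alpha}\le L$, then $P_\delta(h)\le C\delta^{1-d/\alpha}$.

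*Proof.* Let $N_s$ count the bars longer than $s$. It vanishes for $s>L$. For $s\le L$, (B2) gives a trigonometric polynomial $q$ of degree $1\le k\le Cs^{-1/\alpha}$ with $\|h-q\|_\infty<s/2$. After a small generic perturbation of degree one, $q$ is Morse.

In the variables $e^{2\pi\mathrm i x_j}$, its critical points are nondegenerate solutions of $d$ polynomial equations of degree at most $2dk$. By Bézout's theorem there are at most $(2dk)^d$ of them, and this bounds the number of bars of $q$. By (B1), $N_s\le Cs^{-d/\alpha}$. The claim follows from $P_\delta(h)=\int_0^\delta N_s\,ds$. ∎

For the lower bounds, set

$$\mu(\delta):=\begin{cases}\delta^{1-d/\alpha}&\text{if }\alpha>d,\\ (\log(1/\delta))^{-d}&\text{if }\alpha=d\ge2,\\ 1&\text{otherwise.}\end{cases}$$

The next lemma builds many long-lived features at different heights. Each can be cut by a perturbation that is small in both space and time.

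**Lemma C.3.** Let $\alpha\ge1$, and let $\delta$ be small. There are integers $A\ge1$ and $J\ge\delta^{-1/\beta}/3$, disjoint intervals $E_1,\dots,E_A\subset(0,\infty)$ of total length at least $c\mu(\delta)$, and smooth functions $f_\omega\in\Sigma$, indexed by $\omega\in\{0,\dots,J\}^A$, with the following properties.

1. Any two of the functions are uniformly within $\delta$.
2. Changing $\omega_j$ from $0$ to $1,\dots,J$ changes $f_\omega$ by $J$ orthogonal functions. They have the same squared $L^2$ norm, which is at most $\delta^{2+d/\alpha+1/\beta}$.
3. For almost every $\epsilon\in E_j$, the diagram $D_\epsilon(f_\omega)$ depends only on $\omega_j$. Its value for $\omega_j=0$ is at distance at least $1/3$ from its value for each $\omega_j\ne0$.

*Proof.* Put $r=\delta^{1/\alpha}$ and $w=\delta^{1/\beta}$.

**Step 1 (a staircase).** Let $M=2^k$. For $0\le a<M$ with binary expansion $a=\sum_ia_i2^i$, put $a^*=\sum_ia_i2^{di}$.

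We build a smooth function $\varphi$ on the circle that equals $\delta a^*$ on an interval $I_a$ of length $r$. Between $I_a$ and $I_{a+1}$, insert a rescaled copy of a fixed smooth step that is flat at both ends. Give it height $h_a=\delta((a+1)^*-a^*)$ and length $h_a^{1/\alpha}$.

If $a$ ends in exactly $i<k$ binary ones, then $\delta\le h_a\le\delta2^{di}$. There are $M2^{-i-1}$ such $a$. The total length $\ell$ of the intervals and steps therefore satisfies

$$\ell\le rM\Big(1+\sum_{i<k}2^{i(d/\alpha-1)}\Big).$$

This gives $\ell\le CrM$ if $\alpha>d$, $\ell\le(k+1)rM$ if $\alpha=d$, and $\ell\le C(\delta M^d)^{1/\alpha}$ if $\alpha<d$. When $d=1$, every $h_a$ equals $\delta$, so $\ell\le2rM$. In each case we can choose $k$ so that

$$\ell\le1/2\qquad\text{and}\qquad c\mu(\delta)\le\delta M^d\le1.$$

Use one more step on the remaining arc to return to zero.

By scaling, $\varphi$ has uniformly bounded $C^\alpha$ norm on each step. For $\alpha=1$ this bounds its global Lipschitz constant. For $\alpha>1$, its derivative of order $\lceil\alpha\rceil-1$ vanishes at the ends of all steps. The global Hölder seminorm of that derivative is then at most twice the largest local one. So $\|\varphi\|_{C^\alpha}\le C$.

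**Step 2 (plateaus at distinct heights).** Let

$$\Phi(x)=\delta+\sum_{i=1}^d2^{i-1}\varphi(x_i),\qquad A=M^d.$$

Interleaving binary digits shows that $(a^1,\dots,a^d)\mapsto\sum_i2^{i-1}(a^i)^*$ is a bijection onto $\{0,\dots,A-1\}$. Hence the cubes $I_{a^1}\times\dots\times I_{a^d}$ can be listed as $Q_1,\dots,Q_A$, with $\Phi=j\delta$ on $Q_j$.

**Step 3 (features and cuts).** Take a round $p$-sphere in the open unit cube, and a tubular neighbourhood of it inside that cube. Let $\psi$ be smooth with values in $[0,1]$, equal to $1$ on the sphere, and supported in the neighbourhood. For $0<u<1$, the set $\{\psi>u\}$ retracts onto the sphere, so $H(\{\psi>u\})\neq0$. Let $\psi_j$ be the rescaled copy of $\psi$ in $Q_j$.

Let $\chi$ be smooth with values in $[0,1]$, supported in $(-\frac12,\frac12)$, and with $\chi(0)=1$. Choose $J\ge1/(3w)$ points $\tau_m\in[\frac13,\frac23]$ at spacing $w$. Put $\chi_0=0$ and $\chi_m(t)=\chi((t-\tau_m)/w)$ for $1\le m\le J$. Define

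$$f_\omega(x,t)=c_0\Big(\Phi(x)+\delta\sum_{j=1}^A\psi_j(x)\big(1-\chi_{\omega_j}(t)\big)\Big).$$

The $\psi_j$ have disjoint supports and $\delta=r^\alpha=w^\beta$. So $f_\omega\in\Sigma$ for a small constant $c_0\le1$. Property (1) is immediate, and (2) holds because the $\chi_m$ have disjoint supports.

**Step 4 (the diagrams).** Let $E_j=(c_0j\delta,\,c_0(j+1)\delta)$. These intervals have total length $c_0\delta M^d\ge c\mu(\delta)$.

Take $\epsilon=c_0(j+u)\delta$ with $0<u<1$. Whatever $\omega$ is, the cubes $Q_i$ with $i>j$ lie above this threshold, and those with $i<j$ lie below it. So $\{f_\omega>\epsilon\}$ is the disjoint union of the open sets

$$\{c_0\Phi>\epsilon\}\times[0,1]\qquad\text{and}\qquad\{(x,t):\psi_j(x)(1-\chi_{\omega_j}(t))>u\}.$$

By Sard's theorem for smooth functions, for almost every $u$ all frames at rational times have finite Betti numbers.

The first set contributes a fixed finite number of copies of the point $(0,1)$. If $\omega_j=0$, the second contributes at least one more copy. If $\omega_j=m\ne0$, the second set is empty at time $\tau_m$, so each of its bars lies in $[0,\frac23]$ or in $[\frac13,1]$. The extra copy of $(0,1)$ is at distance at least $1/3$ from these bars and from the diagonal. This proves (3). ∎

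*Proof of Corollary 3.9.* The inequality follows from (4) and Lemma C.2. For optimality, take $\omega\equiv0$ and $\omega\equiv1$ in Lemma C.3. The two functions are within $\delta$, and the integral is at least $c\mu(\delta)/9$. ∎

*Proof of Theorem 3.10.*

**Lower bounds.** If $\alpha<1$, then $\Sigma$ contains a class with $\alpha=1$ and smaller $L$, which also falls under case (3). So assume $\alpha\ge1$, and apply Lemma C.3 with $\delta=c_1\delta_n$.

Draw the $\omega_j$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,J\}$. Fix $j$ and condition on the other coordinates. Let $\mathbb P_0$ be the law of $Y$ given $\omega_j=0$, and $\mathbb P_1$ its law given $\omega_j\ne0$.

Let $s^2$ be the squared norm in Lemma C.3(2). By orthogonality, the $J$ likelihood ratios are independent under $\mathbb P_0$. Each has mean $1$ and second moment $e^{ns^2}$. Their average $d\mathbb P_1/d\mathbb P_0$ thus has variance $(e^{ns^2}-1)/J$.

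We have $ns^2\le c_1^2\log n$ and $\log J\ge c\log n$, with $c$ independent of $c_1\le1$. For a small constant $c_1$ the variance is at most $1$, so the total variation distance is at most $1/2$. Every test of $\omega_j=0$ therefore errs with probability at least $1/4$.

Given an estimator and $\epsilon\in E_j$, declare $\omega_j=0$ when $\widehat D_\epsilon$ is at distance less than $1/6$ from the corresponding diagram. By Lemma C.3(3), for almost every $\epsilon$ an error forces $d_B(\widehat D_\epsilon,D_\epsilon(f_\omega))\ge1/6$. Integrating over $\epsilon$ gives

$$\mathcal R_n\ge\frac1{4\cdot36}\sum_j\lambda(E_j)\ge c\,\mu(c_1\delta_n).$$

This proves all three lower bounds.

**An estimator of $f$.** We use the standard kernel estimator $\tilde f$ with bandwidths $r=\delta_n^{1/\alpha}$ in space and $w=\delta_n^{1/\beta}$ in time. Take smooth compactly supported kernels of integral one whose moments of positive order below $\alpha$, respectively $\beta$, vanish. Use a forward time kernel for $t\le1/2$ and a backward one otherwise.

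Smoothing one variable at a time shows that the bias is $O(r^\alpha+w^\beta)=O(\delta_n)$. The noise is a centred Gaussian field of variance $O(1/(nr^dw))=O(\delta_n^2/\log n)$. On each half of the time interval, its canonical metric is at most a fixed power of $n$ times the Euclidean metric. Dudley's entropy bound gives $\mathbb E\|\tilde f-f\|_\infty\le C\delta_n$.

The class $\Sigma$ is compact in the uniform norm. Let $\hat f$ be the point nearest to $\tilde f$ in a finite $\delta_n$-net of $\Sigma$. Then $\|\hat f-f\|_\infty\le2\|\tilde f-f\|_\infty+\delta_n$, so

$$\sup_{f\in\Sigma}\mathbb E_f\|\hat f-f\|_\infty\le C\delta_n.\tag{5}$$

We take $\widehat D_\epsilon=D_\epsilon(\hat f)$.

**Upper bound for $\alpha>d$.** Corollary 3.9, Jensen's inequality and (5) give $\mathcal R_n\le C\delta_n^{1-d/\alpha}$.

**Consistency for $\alpha=d\ge2$.** Let $g_k\to f$ uniformly in $\Sigma$. By Arzelà–Ascoli, each frame converges in $C^1$. By (B3), almost every $\epsilon$ is a regular value of all frames of $f$ and of every $g_k$ at rational times.

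A regular value of a $C^1$ function on the torus is a homological regular value, and the homotopy type of its superlevel set is unchanged by small $C^1$ perturbations. Both facts follow by flowing along a smooth vector field transverse to the level set. Theorem 3.8 therefore gives $D_\epsilon(g_k)\to D_\epsilon(f)$ for almost every $\epsilon$.

The distances are at most $1/2$ and vanish for $\epsilon\ge L$. By dominated convergence, $f\mapsto(D_\epsilon(f))_\epsilon$ is continuous from $\Sigma$ to families of diagrams with the metric $(\int d_B^2\,d\epsilon)^{1/2}$. Since $\Sigma$ is compact, this map is uniformly continuous. The loss is bounded, so (5) gives $\mathcal R_n\to0$. ∎

### C.4 Proofs of Section 3.4

*Proof of Proposition 3.11.* Let $K_t=\{\sigma:v(\sigma)(t)>\epsilon\}$ and $G_I=\bigcup_{t\in I}|K_t|\times\{t\}\subseteq U_I$.

Suppose $(x,t)\in U_I$, and let $x_\sigma$ be the coordinates of $x$ in the barycentric subdivision. Move $x$ linearly to the point whose coordinates are proportional to $x_\sigma\max(v(\sigma)(t)-\epsilon,0)$. This homotopy is continuous and stays in $U_I$. It ends in $G_I$, and keeps $G_I$ inside itself. So $G_I\hookrightarrow U_I$ is a homotopy equivalence. In particular $V_t^\epsilon\cong H(K_t)$, naturally in $\epsilon$, and every threshold is admissible.

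In the interpolated case all crossings are transversal. At an event time $\tau$, the complex $K_\tau$ is thus the intersection of the complexes just before and just after it. If $s<\tau$ and $[s,\tau)$ contains no event, then $G_{[s,\tau]}$ deformation retracts onto $|K_s|\times\{s\}$. Hence $R_{s,\tau}$ is the graph of $H(K_\tau)\to H(K_s)$. The same holds to the right of $\tau$.

For a fine set $F$ containing all event times, $Z_F^\epsilon$ is therefore the homology of the sequence that performs each group of simultaneous deletions before the simultaneous insertions, with isomorphisms inserted. Unrolling the groups one simplex at a time adds only diagonal points. Letting $\operatorname{mesh}(F)\to0$ in (2) gives the interpolated diagram. ∎

*Proof of Corollary 3.12.* We have $\|f_v-f_w\|_\infty=\|v-w\|_\infty$. Each frame has at most $\kappa$ bars, so its $P_\delta$ is at most $\kappa\delta$.

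For (1), assume $\rho\le T$, and let $F$ consist of the positive multiples of $\rho/2$ in $[0,T]$. It has at most $2T/\rho$ elements. Exclude the thresholds that are not $(F,\delta)$-regular for $f_v$. Also exclude those within $\delta$ of some $v(\sigma)(t)$ with $t\in F$ and $\dim\sigma\in\{p,p+1\}$. By Lemma 3.5, the excluded measure is at most $(12+2)\kappa\delta\cdot2T/\rho$.

At any remaining threshold, every $w$ within $\delta$ of $v$ has the same simplices of dimensions $p$ and $p+1$ at the times of $F$. It thus has the same Betti numbers there. Proposition 3.6(2) and inequality (2) give $m_v(\epsilon,\delta)\le\rho$.

For (2), let $Q$ be the rational times. Every threshold outside the countable set $\{v(\sigma)(t):\sigma\in K,\ t\in Q\}$ belongs to $\Omega$. At such a threshold each $K_t$, $t\in Q$, is unchanged by small perturbations of $v$. Theorem 3.8 applies.

For (3), apply (1) with $\delta=2^{-j}$ and $\rho=2^{-j}j^{1+\eta}$. The exceptional measures are summable. The Borel–Cantelli lemma and monotonicity of $m_v$ in $\delta$ give the claim for each rational $\eta>0$, and hence for all $\eta>0$. ∎

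*Proof of Corollary 3.13.* By (B4), almost every radius corresponds to a homological regular value of all frames at rational times. By Theorem 3.8(1), almost every radius is therefore $(F,2\delta)$-regular for small $\delta$. The distance functions of $S_t$ and $S'_t$ differ by at most $\delta$, so Proposition 3.6(3) identifies the image module with $Z_F(S,r)$. Inequality (2) concludes the proof. ∎
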